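# How many passes does Automatic Adjoint Differentiation of nested expectations need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient of $G=\frac12|\mu_d-C|^2$, where $\mu_d$ is produced by $d$ nested expectations of vectors of dimension $O(m)$. Our lower bounds hold for all algorithms that carry $o(m^2)$ bits from one Monte-Carlo path to the next, as $m\to\infty$ with the other parameters fixed.

With at least $2d$ paths, the gradient of the sample objective takes exactly $2d$ passes over the paths in the worst case. On a Gaussian example we find the least possible error for every smaller number of passes.

Estimating the true gradient can take far fewer passes. For linear programs with independent levels, non-expansive means and noise level $\sigma\ge1$, the number of paths needed for mean squared error $\eta\le\frac12$ in $p$ passes is of order $\sigma^2d\,(1/\eta+(\log d)/p)$. At fixed accuracy, order $\log d$ passes are therefore necessary and sufficient to match unlimited memory up to a constant factor.

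## 1 Introduction

Automatic Adjoint Differentiation (AAD) turns an algorithm for a map $y$ into one for $\lambda\mapsto(\partial y)^\top\lambda$ at a constant multiple of the cost [3]. Expectations at intermediate steps couple the Monte-Carlo paths, which can then no longer be differentiated separately [10]. We consider programs of the form

$$\mu_0=x,\qquad \mu_\ell=E\,y_\ell(\mu_{\ell-1},w)\quad(\ell=1,\dots,d),\qquad G=\tfrac12|\mu_d-C|^2, \tag{1}$$

with differentiable $y_\ell$ and vectors of dimension $O(m)$. Replacing each expectation by the average over independent paths $w_1,\dots,w_N$ gives the *sample objective* $G_N$.

For $d=1$ this is the usual calibration loss. Goloubentsev and Lakshtanov [12] compute $\nabla G_N$ by going through the paths twice. Brito, Goloubentsev and Goncharov [5] obtain an unbiased estimate of $\nabla G$ in one pass by replacing $Ey$ with a running mean. Their work suggests two questions. Is the extra pass necessary for $\nabla G_N$? And when expectations are nested, how many passes can running means, or any other device, save in estimating $\nabla G$?

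**The model.** A *$p$-pass algorithm with memory $S$* visits $w_1,\dots,w_N$ in this order $p$ times. During a visit it sees the whole path and may perform any computation, but only a state of $S$ bits survives to the next visit. Random bits are free. The output $\hat g$ is a function of the last state and the random bits. A sequence of algorithms, one for each $m$, has *small memory* if $S=o(m^2)$ while all other parameters stay fixed. Such an algorithm can keep many vectors, but cannot keep a Jacobian.

**The sample gradient.** The value $G_N$ takes $d$ passes, and the adjoint method gives $\nabla G_N$ in $2d$. Proposition 1 shows that $2d$ is optimal for small memory when $N\ge2d$. It also gives the exact optimal error on the hard example for every $p$.

**The true gradient.** Let $\mathcal P(d,m,\sigma)$ be the class of linear programs $y_\ell(\mu,w)=A_\ell(w)\mu$ in $\mathbb R^m$ such that $|x|,|C|\le1$, the matrices $A_1(w),\dots,A_d(w)$ are independent, and for all $v$

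$$\|EA_\ell\|\le1,\qquad E|(A_\ell-EA_\ell)v|^2\le\sigma^2|v|^2,\qquad E|(A_\ell-EA_\ell)^\top v|^2\le\sigma^2|v|^2 .$$

The algorithm knows $x$, $C$ and $\sigma$, and learns about the matrices only from the paths. Let $N^*$ be the least number of paths for which some $p$-pass algorithm with small memory has $\limsup_m\sup_{\mathcal P}E|\hat g-\nabla G|^2\le\eta$. Propositions 2 and 3 show that, up to absolute constants,

$$N^*\asymp\sigma^2d\left(\frac1\eta+\frac{\log d}{p}\right)\qquad\text{for all } d,p\ge1,\ \sigma\ge1,\ 0<\eta\le\tfrac12 . \tag{2}$$

The upper bound uses running means on several time scales and $O(dm\log N)$ stored numbers.

**Earlier work.** Our memory argument follows the pattern of round elimination for pointer chasing [15] and alternating extraction [9]. Quadratic memory barriers are known for one-pass linear prediction and regression [8, 16]. Lower bounds in the more restrictive matrix-vector query model appear in [17]. Factorial lower bounds for following a path in an almost randomly ordered stream are proved in [7]. Sums over increasing index sequences are used in [5, 13], and moving averages of nested expectations in [2].

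The quadratic form behind Proposition 3 is, for non-negative weights, the exponential intersection moment of two random paths. It underlies the work on unpredictable paths and their detection [4, 1, 6], where logarithmic factors also appear. Here signed weights must be allowed. We are not aware of earlier matching bounds for either of our two problems.

Section 2 presents three algorithms together with the lower bounds. Section 3 discusses finite precision and compares the costs. Appendix A contains the proofs.

## 2 Computing the gradient of G

### 2.1 First approach

The standard method extends that of [12] one level at a time.

**Algorithm 1.**

1. For $\ell=1,\dots,d$, spend a pass on $\hat\mu_\ell=\frac1N\sum_j y_\ell(\hat\mu_{\ell-1},w_j)$, where $\hat\mu_0=x$.
2. Put $\lambda=\hat\mu_d-C$. For $\ell=d,\dots,1$, spend a pass on replacing $\lambda$ by $\frac1N\sum_j\partial y_\ell(\hat\mu_{\ell-1},w_j)^\top\lambda$.
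3. Return $\lambda=\nabla G_N$.

This takes $2d$ passes and stores $O(dm)$ numbers. With $O(m^2)$ numbers, Step 2 can be avoided by accumulating Jacobians during Step 1.

### 2.2 Second approach

We now ask what fewer passes can achieve. Call an $m\times m$ matrix *standard* if its entries are independent $\mathcal N(0,1/m)$. Put $k=2d$, fix a unit vector $v_0$, and let $w_j$ consist of independent standard matrices $Z_{1,j},\dots,Z_{k,j}$.

The *Gaussian program* starts from the pair $(a,b)=(v_0,x)$. On the path $w_j$, level $\ell$ sends $(a,b)$ to $\sqrt N(Z_{\ell,j}a,\ Z_{k+1-\ell,j}^\top b)$, except that the last level returns the sum of these two components. For $C=0$ and $x=0$ we get

$$\nabla G_N=N^{-k/2}\sum_{\mathbf j\in[N]^k}Z_{k,j_k}\cdots Z_{1,j_1}v_0,\qquad [N]=\{1,\dots,N\}. \tag{3}$$

A *descent* of the word $\mathbf j$ is an index $i$ with $j_i>j_{i+1}$. Let $\Omega_{p,k}$ be the set of words in $[N]^k$ with fewer than $p$ descents. These are exactly the words whose letters can be met in order during $p$ passes, if one visit may serve several equal consecutive letters.

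Let $X_i^q(j)$ be the sum of $Z_{i,j_i}\cdots Z_{1,j_1}v_0$ over the words of length $i$ with $q-1$ descents and $j_i\le j$. Splitting according to whether the last step is a descent gives

$$X_i^q(j)=X_i^q(j-1)+Z_{i,j}\left[X_{i-1}^q(j)+X_{i-1}^{q-1}(N)-X_{i-1}^{q-1}(j)\right]. \tag{4}$$

Here $X_0^1\equiv v_0$ and all other boundary values vanish.

**Algorithm 2.**

1. In each pass, run (4) for all $i\le k$ and all $q$ up to the number of the current pass. Use the totals $X_{i-1}^{q-1}(N)$ saved from earlier passes.
2. Return $N^{-k/2}\sum_{q\le p}X_k^q(N)$.

This stores $O(dpm)$ numbers. Appendix A.1 shows that it cannot be improved.

**Proposition 1.** *Fix $d,N,p$. For the Gaussian program, $E|\nabla G_N|^2=1$, and every $p$-pass algorithm with small memory satisfies*

$$\liminf_{m\to\infty}E|\hat g-\nabla G_N|^2\ \ge\ 1-\frac{|\Omega_{p,2d}|}{N^{2d}} .$$

*The mean squared error of Algorithm 2 equals the right-hand side for every $m$.*

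If $N\ge2d$, a strictly decreasing word has $2d-1$ descents. The error is then bounded away from zero for every $p<2d$, so Algorithm 1 uses the optimal number of passes.

In the setting of [5], where $d=p=1$, the optimal error is $\frac{N-1}{2N}$. It is attained by seeding the reverse sweep with a running sum.

### 2.3 Third approach

For a program in $\mathcal P(d,m,\sigma)$, put $M=EA_d\cdots EA_1$. Then $\nabla G=M^\top Mx-M^\top C$.

We estimate the two terms separately and simultaneously. Group the paths into $n=\lfloor N/2\rfloor$ consecutive pairs. Take the factors $A_\ell$ from the first path of a pair and the factors $A_\ell^\top$ from the second.

Each term then has the form $\Theta_k\cdots\Theta_1v_0$ with $k\le2d$ and $|v_0|\le1$. We observe independent matrices $B_{i,j}$, for $i\le k$ and $j\le n$, such that

$$EB_{i,j}=\Theta_i,\qquad\|\Theta_i\|\le1,\qquad E|(B_{i,j}-\Theta_i)v|^2\le\sigma^2|v|^2 .$$

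Let time run over $t=1,\dots,T=pn$, and write $B_i(t)=B_{i,j}$ for $t\equiv j \pmod n$.

Put $\lambda_a=2^a/n$ and $\pi_a=288\sigma^2\lambda_a$ for $a=0,\dots,J$, where $J$ is the largest integer with $\pi_J\le\frac12$. For a sequence $u$ vanishing at $t\le0$, define the running means

$$(L_au)(t)=\frac{(L_au)(t-1)+\lambda_au(t)}{1+\lambda_a},\qquad L_{-1}=0,\qquad K=\mathrm{Id}-\sum_{a=0}^J\pi_a(\mathrm{Id}-L_a),$$

all started from zero.

**Algorithm 3.**

1. Put $u_0(t)=(t/T)v_0$.
2. At each time $t$, compute for $i=1,\dots,k$ the current value of
$$u_i=\sum_{a=0}^J(L_a+L_{a-1})\big[B_i\cdot(L_a-L_{a-1})Ku_{i-1}\big], \tag{5}$$
where $(B_i\cdot f)(t)=B_i(t)f(t)$.
3. Return $\frac1{\gamma T}\sum_{t=1}^Tu_k(t)$. Here $\gamma$ is the value of $\frac1T\sum_{t=1}^Tu_k(t)$ in the scalar run with $B_i\equiv1$ and $v_0=1$.

This stores $O(dm(J+1))$ numbers and uses $O(d(J+1))$ matrix-vector products per visit.

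The idea is that a slowly varying part of $u_{i-1}$ is averaged over many paths, and a rapidly varying part over few. In expectation the sum in (5) telescopes, as in multilevel Monte Carlo [11], so the long averages do not delay the signal. The filter $K$ damps the rapidly varying noise, at the price of a delay of order $\sigma^2(J+1)$ per level.

**Proposition 2.** *There is an absolute constant $c_1$ with the following property. Suppose that $\sigma\ge1$, $N\ge c_1\sigma^2d$ and $pN\ge c_1\sigma^2d\log d$. Then for every $m$ and every program in $\mathcal P(d,m,\sigma)$, Algorithm 3 gives*

$$E\hat g=\nabla G,\qquad E|\hat g-\nabla G|^2\le c_1\sigma^2d/N .$$

The proof is in Appendix A.2. Appendix A.3 shows that the logarithm is unavoidable.

**Proposition 3.** *Fix $d,N,p$ and $\sigma\ge1$. For a $p$-pass algorithm with small memory, put $\mathrm{Err}=\liminf_m\sup_{\mathcal P}E|\hat g-\nabla G|^2$.*

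*(a) We have $\mathrm{Err}\ge1-(1+\sigma^2/4N)^{-d}$.*

*(b) If $d$ exceeds an absolute constant and $pN\le2^{-15}\sigma^2d\log d$, then $\mathrm{Err}\ge1-d^{-1/3}$.*

*Both bounds already hold for programs with orthogonal means, Gaussian noise and $|\nabla G|=1$.*

Below the threshold in (b), no such algorithm does appreciably better on these programs than returning zero.

If $\mathrm{Err}\le\eta\le\frac12$, then (a) gives $d\log(1+\sigma^2/4N)\le2\eta$, and hence $N\ge\sigma^2d/(16\eta)$. Together with (b), this is the lower bound in (2); for bounded $d$, part (a) suffices. The upper bound follows from Proposition 2 and Section 3.1.

### 2.4 Parallelizing the computation

Suppose that $N$ workers hold one path each. In every round each worker broadcasts $o(m^2)$ bits, and the output is computed from the broadcasts. Our proofs allow each state, and the output, to depend on all earlier states. The lower bounds therefore hold with rounds in place of passes.

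Algorithm 1 runs in $2d$ such rounds. For $N\ge2d$, none of its synchronization steps can be removed in the worst case.

## 3 Implementation

### 3.1 Finite precision

The lower bounds count bits, while Algorithms 2 and 3 store real numbers. To compare them, fix all parameters except $m$.

Every matrix involved has expected squared Frobenius norm $O(m)$. With probability $1-O(1/m)$, all of them therefore have norm at most $m$. The recursions are linear and have a fixed number of steps. On this event the stored numbers, and the amplification of rounding errors, are thus at most $m^{O(1)}$. So $O(\log m)$ bits per number reproduce the output up to $o(1)$.

We return zero on overflow and project the output onto the ball of radius $2$. In Proposition 2 the target lies in this ball. In Proposition 1 the target is a product of $k$ independent standard matrices applied to $v_0$, so its norm tends to $1$ in $L^2$. In both cases the error increases by $o(1)$, and the memory is $O(m\log m)$ bits.

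### 3.2 Performance

The number of descents of a random permutation of $k$ letters has the law of $\lfloor U_1+\dots+U_k\rfloor$, where the $U_i$ are independent and uniform on $[0,1]$ [18]. As $N\to\infty$, the optimal error in Proposition 1 therefore tends to

$$\Pr(U_1+\dots+U_{2d}>p).$$

For large $d$, it falls from nearly $1$ to nearly $0$ in a window of order $\sqrt d$ around $p=d$.

The table lists, up to constants, sufficient resources for fixed accuracy in $\mathcal P(d,m,\sigma)$ with $d\ge2$. The first three rows use the bound $(1+\sigma^2/b)^k-1$ on the variance of a product of $k$ independent averages of $b$ matrices applied to a unit vector.

| Method | Stored numbers | Passes | Paths |
|---|---|---|---|
| Store the mean matrices | $dm^2$ | $1$ | $\sigma^2d$ |
| One factor per pass | $m$ | $d$ | $\sigma^2d$ |
| Fresh paths for each factor | $m$ | $1$ | $\sigma^2d^2$ |
| Algorithm 3 | $dm\log d$ | $1$ | $\sigma^2d\log d$ |
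| Algorithm 3 | $dm\log d$ | $\log d$ | $\sigma^2d$ |

Algorithm 3 saves passes and paths, but performs a factor $O(\log^2d)$ more matrix-vector products than the second row. We prove its guarantee only for linear programs. We have not optimized the width $m$ at which the lower bounds take effect; in our proofs it grows at least exponentially with $d$.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

Both lower bounds rest on the following lemma. It says that a product whose factors are not met in the right order is almost orthogonal to anything the algorithm can name.

Let $Z_1,\dots,Z_k$ be independent standard matrices, and give $Z_i$ an *owner* $j_i\in[N]$. Let $W_i=\mathcal L_iZ_i$, where $\mathcal L_i$ is a fixed linear map that multiplies both the Frobenius norm and the operator norm by at most $2$. Put $v_i=W_i\cdots W_1v_0$, with $|v_0|=1$.

Fix a sequence of visits $\nu_1,\dots,\nu_T\in[N]$. Let each state $s_t\in\{0,1\}^S$ be a measurable function of $s_1,\dots,s_{t-1}$ and the matrices owned by $\nu_t$. A word $(j_1,\dots,j_l)$ *fits by time $t$* if there are $t_1\le\dots\le t_l\le t$ with $\nu_{t_i}=j_i$.

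**Lemma 1.** *Suppose that $(j_1,\dots,j_k)$ does not fit by time $T$. Let $r\ge\sqrt{TS}$ be a positive integer. Let $P$ be an orthogonal projection of rank at most $r$ that is a function of $s_1,\dots,s_T,Z_1,\dots,Z_{k-1}$. Then*

$$E|Pv_k|^2\le c(k)\,r/m,$$

*where $c(k)$ depends only on $k$.*

*Proof.* The moments $E\|W_i\|^4$ are bounded by an absolute constant, so we may assume $r<m$. We use induction on $k$.

Suppose first that all owners coincide, which includes the case $k=1$. This owner is never visited, so $(P,v_{k-1})$ is independent of $Z_k$. The quadratic form $X\mapsto|PXv_{k-1}|^2$ has trace at most $r|v_{k-1}|^2$. Hence $E|Pv_k|^2\le(4r/m)E|v_{k-1}|^2$, as required.

Otherwise, let $l$ be the last index with $j_l\ne j_k$. Let $t^*$ be the first time by which $(j_1,\dots,j_l)$ fits, with $t^*=T+1$ if there is none. The owner $j_k$ is not visited at any time $t\ge t^*$, since the whole word would then fit. Put

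$$\Pi=(s_1,\dots,s_{t^*-1}),\qquad Y=(Z_i)_{i\ne l,k},\qquad R=W_{k-1}\cdots W_{l+1},$$

with $R$ the identity if $l=k-1$.

For fixed $Y$, each state depends on the earlier states and on at most one of $Z_l,Z_k$. The pairs $(Z_l,Z_k)$ that produce a given $\Pi$ therefore form a product set. So $Z_l$ and $Z_k$ are independent given $(\Pi,Y)$. Moreover, $(P,v_l)$ is a function of $(\Pi,Y,Z_l)$.

Let $\Sigma=E[v_lv_l^\top\mid\Pi,Y]$ and $\alpha=\operatorname{tr}\Sigma$. Let $P'$ project onto $r$ leading eigenvectors of $\Sigma$, and put $u=R(\mathrm{Id}-P')v_l$. Then

$$Pv_k=PW_kRP'v_l+PW_ku. \tag{6}$$

For the first term, condition on $Z_{l+1},\dots,Z_k$. Now $P'$ is a function of $\Pi,Z_1,\dots,Z_{l-1}$, and $(j_1,\dots,j_l)$ does not fit by time $t^*-1$. By induction, this term has mean square at most $E\|W_kR\|^2\,c(l)\,r/m$.

For the second term, define a positive semidefinite operator $\mathcal Q$ on matrices by

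$$\|R\|^2\alpha\,\langle X,\mathcal QX\rangle=E\big[|PXu|^2\mid\Pi,Y\big],$$

with $\mathcal Q=0$ if $\|R\|^2\alpha=0$. Since $P$ has rank at most $r$, we have $\operatorname{tr}\mathcal Q\le r$. The remaining eigenvalues of $\Sigma$ are at most $\alpha/r$, so $\|\mathcal Q\|\le1/r$. Conditional independence gives

$$E|PW_ku|^2=E\big[\|R\|^2\alpha\,\langle W_k,\mathcal QW_k\rangle\big]. \tag{7}$$

By [14, Lemma 1], a standard Gaussian vector $\xi$ and a fixed $H\succeq0$ satisfy

$$\Pr\Big(\xi^\top H\xi>\operatorname{tr}H+2\sqrt{y\operatorname{tr}H^2}+2y\|H\|\Big)\le e^{-y}\qquad(y>0).$$

This threshold is at most $2\operatorname{tr}H+3y\|H\|$.

For fixed $Y$, the operator $\mathcal Q$ belongs to a list of at most $2^{TS}\le e^{r^2}$ operators, and the list does not depend on $Z_k$. Apply the inequality to each $H=\mathcal L_k^\top\mathcal Q\mathcal L_k/m$, with $r^2+y$ in place of $y$. A union bound gives

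$$\Pr\big(m\langle W_k,\mathcal QW_k\rangle>20r+12y/r\big)\le e^{-y}.$$

Thus $\langle W_k,\mathcal QW_k\rangle$ has $L^2$ norm at most $37r/m$. By Jensen's inequality, $E\|R\|^4\alpha^2\le E\|R\|^4|v_l|^4$, which is bounded in terms of $k$. The Cauchy–Schwarz inequality in (7) now bounds the second term of (6). ∎

To prove the proposition, write $v_{\mathbf j}=Z_{k,j_k}\cdots Z_{1,j_1}v_0$ and $\omega=|\Omega_{p,k}|/N^k$. The matrix $EZ_{i,j}^\top Z_{i,j'}$ is the identity if $j=j'$ and zero otherwise. Since the levels are independent, the $v_{\mathbf j}$ are orthonormal in $L^2$.

Hence $E|\nabla G_N|^2=1$. Algorithm 2 returns the part of (3) indexed by $\Omega_{p,k}$, so its error is $1-\omega$.

Now take any algorithm. We may assume that $\|\hat g\|_2^2=E|\hat g|^2$ is finite. For $\mathbf j\notin\Omega_{p,k}$, condition on the random bits and on all matrices that do not occur in $v_{\mathbf j}$. Apply Lemma 1 with $r=\lceil\sqrt{pNS}\rceil+1=o(m)$ and $P$ the projection onto $\hat g$. This gives

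$$|E\langle\hat g,v_{\mathbf j}\rangle|\le\sqrt{c(k)r/m}\;\|\hat g\|_2=o(1)\|\hat g\|_2. \tag{8}$$

The number of words is fixed, so $E\langle\hat g,\nabla G_N\rangle\le(\sqrt\omega+o(1))\|\hat g\|_2$. Expanding the square and minimizing over $\|\hat g\|_2$ gives $E|\hat g-\nabla G_N|^2\ge1-\omega-o(1)$. ∎

### A.2 Proof of Proposition 2

It suffices to treat one product $\Theta_k\cdots\Theta_1v_0$. For $c_1$ large, the hypotheses imply

$$n\ge576\sigma^2k,\qquad T\ge1152\,\sigma^2k\log_2(n/\sigma^2). \tag{9}$$

For the second inequality, write $\log_2(n/\sigma^2)=\log_2d+\log_2(n/\sigma^2d)$. The first part is covered by the assumption on $pN$, and the second by the fact that $n/\sigma^2d$ is large.

Extend the input to all integers by $u_0(t)=(1-|t-T|/T)_+\,v_0$, and let (5) run forever. This does not change the values at $t\le T$. Norms of sequences below are $\ell^2(\mathbb Z)$ norms.

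**The filters.** The operator $L_a$ is convolution with the decreasing probability weights $\lambda_a(1+\lambda_a)^{-t-1}$, $t\ge0$, whose mean is $1/\lambda_a$. Its Fourier multiplier is $\lambda_a/(\lambda_a+z)$, where $z=1-e^{-i\theta}$. Since $\operatorname{Re}z\ge0$, we have $|\lambda_a+z|^2\ge\lambda_a^2+|z|^2$. Therefore

$$\|L_au\|^2+\|u-L_au\|^2\le\|u\|^2,\qquad\|u-L_au\|\le\lambda_a^{-1}\|u-u(\cdot-1)\|. \tag{10}$$

As $\sum_a\pi_a\le1$, convexity gives

$$\|Ku\|^2\le\|u\|^2-\sum_a\pi_a\|u-L_au\|^2. \tag{11}$$

All these filters commute.

**One level.** Condition on $u=u_{i-1}$, which is independent of $B_i$. Put $f_a=(L_a-L_{a-1})Ku$, and let $b_a$ be the weights of $L_a+L_{a-1}$. Since $\sum_a(L_a^2-L_{a-1}^2)=L_J^2$, we have

$$u_i=\Theta_iL_J^2Ku+\zeta,\qquad\zeta=\sum_a\zeta_a,\qquad\zeta_a=b_a*\big[(B_i-\Theta_i)\cdot f_a\big],$$

and $\zeta$ has mean zero.

By monotonicity, the weights of $L_a$ put mass at most $\lambda_a+1/n\le2\lambda_a$ on each residue class modulo $n$. So $b_a$ has total mass at most $2$, and mass at most $4\lambda_a$ on each class.

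The matrices at times $t$ and $t'$ are independent unless $t\equiv t'\pmod n$. Applying Cauchy–Schwarz for each fixed difference $t-t'$, we get

$$E\langle\zeta_a,\zeta_{a'}\rangle\le\sigma^2\|f_a\|\|f_{a'}\|\sum_{s\equiv s'}b_a(s)b_{a'}(s')\le8\sigma^2\min(\lambda_a,\lambda_{a'})\|f_a\|\|f_{a'}\|.$$

Now $\min(\lambda_a,\lambda_{a'})=2^{-|a-a'|/2}\sqrt{\lambda_a\lambda_{a'}}$ and $\sum_{q\in\mathbb Z}2^{-|q|/2}<6$. Hence $E\|\zeta\|^2\le48\sigma^2\sum_a\lambda_a\|f_a\|^2$.

We have $\|f_0\|\le\|u\|$, and $\|f_a\|^2\le2\|u-L_au\|^2+2\|u-L_{a-1}u\|^2$ for $a\ge1$. Therefore

$$E\|\zeta\|^2\le\mathcal D(u):=\frac{48\sigma^2}{n}\|u\|^2+\sum_a\pi_a\|u-L_au\|^2. \tag{12}$$

The last sum is exactly what is subtracted in (11).

**The variance.** Let $V_i=E\|u_i-Eu_i\|^2$. Since $\mathcal D$ is a quadratic form, $E\mathcal D(u)=E\mathcal D(u-Eu)+\mathcal D(Eu)$. Also

$$Eu_i=\Theta_i\cdots\Theta_1(L_J^2K)^iu_0, \tag{13}$$

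so $\mathcal D(Eu_i)\le\mathcal D(u_0)$. Thus (11) and (12) give

$$V_i\le(1+48\sigma^2/n)V_{i-1}+\mathcal D(u_0).$$

We have $\|u_0\|^2\le T$ and $\|u_0-u_0(\cdot-1)\|^2\le2/T$. By (10),

$$\mathcal D(u_0)\le48\sigma^2T/n+1152\sigma^2n/T\le1200\sigma^2T/n .$$

With (9), this gives $V_k\le1200e\,\sigma^2kT/n$. By Cauchy–Schwarz, the output has variance at most $V_k/(\gamma^2T)$.

**The mean.** By (13) and the definition of $\gamma$, the output is unbiased. It remains to bound $\gamma$ from below.

The operator $(L_J^2K)^k$ is convolution with the law of a random delay $\tau\ge0$. Since $\frac14<\pi_J\le\frac12$,

$$E\tau=k\Big(\frac2{\lambda_J}+\sum_a\frac{\pi_a}{\lambda_a}\Big)\le288\sigma^2k(J+9)\le288\sigma^2k\log_2(n/\sigma^2)\le\frac T4 .$$

Hence $\gamma\ge\frac1T\sum_{t=1}^T(t-E\tau)/T\ge\frac14$, which completes the proof. ∎

### A.3 Proof of Proposition 3

Put $\varsigma=\sigma^2/4$. For $\phi:[N]^k\to\mathbb R$ and $I\subset[k]$, let $\phi_I$ be the function of $(j_i)_{i\in I}$ obtained by summing over the other letters. Define

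$$\mathcal E(\phi)=\sum_{I\subset[k]}\varsigma^{|I|}\|\phi_I\|^2,\qquad\|\psi\|_*=\sup\Big\{\sum_{\mathbf j}\phi(\mathbf j)\psi(\mathbf j):\mathcal E(\phi)\le1\Big\}.$$

The matrix of $\mathcal E$ is $(\mathbf 1\mathbf 1^\top+\varsigma\,\mathrm{Id})^{\otimes k}$. So $\|\cdot\|_*$ is multiplicative on products of functions of disjoint sets of letters, and

$$\|1\|_*^2=(1+\varsigma/N)^{-k}. \tag{14}$$

We first reduce the proposition to a question about this norm.

**Lemma 2.** *If $\psi:[N]^d\to\mathbb R$ equals $1$ on $\Omega_{p,d}$, then $\mathrm{Err}\ge1-\|\psi\|_*^2$.*

*Proof.* Let $m\ge2$. Take independent Haar orthogonal matrices $\Theta_1,\dots,\Theta_d$ and independent standard matrices $Z_{i,j}$. Put

$$A_{d+1-i}(w_j)^\top=\Theta_i+\sigma Z_{i,j},\qquad x=0,\qquad C=-v_0,\qquad |v_0|=1.$$

For each value of the $\Theta_i$, this program lies in $\mathcal P(d,m,\sigma)$, and $\nabla G=\Theta_d\cdots\Theta_1v_0$ is a unit vector. We bound the error averaged over the $\Theta_i$.

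With $\kappa=1-1/m$, define

$$V_{i,0}=\Theta_i,\qquad V_{i,j}=\frac{Z_{i,j}-\Theta_iZ_{i,j}^\top\Theta_i}{\sigma\kappa}\quad(j\in[N]).$$

We claim that

$$E\Big[\sum_{j=1}^NV_{i,j}\,\Big|\,\text{paths}\Big]=E[V_{i,0}\mid\text{paths}]. \tag{15}$$

Drop the index $i$, and write $B_j=\Theta+\sigma Z_j$ and $Z=\sum_jZ_j$. The posterior density of $\Theta$ with respect to Haar measure is proportional to $\exp(-\frac m{2\sigma^2}\sum_j\|B_j-\Theta\|_F^2)$. For antisymmetric $\Xi$, Haar measure is invariant under $\Theta\mapsto\Theta e^{t\Xi}$. Make this substitution in the integral for the posterior mean and differentiate at $t=0$. We obtain

$$E\Big[\Theta\Xi+\frac m\sigma\langle\Theta^\top Z,\Xi\rangle\,\Theta\,\Big|\,\text{paths}\Big]=0 .$$

Multiply by $\Xi$ on the right and sum over $\Xi=e_ae_b^\top-e_be_a^\top$, $a<b$. The identities $\sum\Xi^2=-(m-1)\mathrm{Id}$ and $\sum\langle X,\Xi\rangle\Xi=X-X^\top$ then give (15).

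For $\mathbf j\in\{0,\dots,N\}^d$, put $v_{\mathbf j}=V_{d,j_d}\cdots V_{1,j_1}v_0$. We have $EV_{i,j}^\top V_{i,j'}=0$ for $j\ne j'$, and $EV_{i,j}^\top V_{i,j}=\frac{2}{\sigma^2\kappa}\mathrm{Id}$ for $j\ne0$. So the $v_{\mathbf j}$ are orthogonal in $L^2$. If $I$ is the set of positions of the non-zero letters, then $E|v_{\mathbf j}|^2\le\varsigma^{-|I|}$.

Assume $\|\hat g\|_2<\infty$, and put $\phi(\mathbf j)=E\langle\hat g,v_{\mathbf j}\rangle$ for $\mathbf j\in[N]^d$. The levels are independent given the paths. By (15), summing over a letter therefore amounts to replacing that letter by $0$. This and Bessel's inequality give

$$\sum_{\mathbf j\in[N]^d}\phi(\mathbf j)=E\langle\hat g,\nabla G\rangle,\qquad\mathcal E(\phi)\le\|\hat g\|_2^2 .$$

Given the $\Theta_i$, Lemma 1 applies with $\mathcal L_iZ=Z-\Theta_iZ^\top\Theta_i$. As in (8), we get $|\phi(\mathbf j)|\le o(1)\|\hat g\|_2$ outside $\Omega_{p,d}$. Consequently

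$$E\langle\hat g,\nabla G\rangle=\sum\phi\psi+\sum\phi(1-\psi)\le(\|\psi\|_*+o(1))\|\hat g\|_2 .$$

Expanding the squared error proves the lemma. ∎

Taking $\psi\equiv1$ and using (14) proves part (a). The logarithm in part (b) comes from the next lemma, which concerns a single pass.

**Lemma 3.** *Let $n=k+1\ge n_0:=6144$. If $\phi$ is supported on non-decreasing words in $[N]^k$ and $\sum\phi=1$, then*

$$\mathcal E(\phi)\ge\frac1{4e^2}\Big(\frac n{n_0}\Big)^{2/3}\exp\Big(-\frac{4096N}{\sigma^2n}\Big).$$

*Proof.* Put $\beta=\varsigma/4\ge1/16$. For the moment let $n\ge1$ be arbitrary, and let $h:\mathbb Z_{\ge0}^n\to\mathbb C$ have finite support.

A set of cuts $I\subset[n-1]$ divides the coordinates into $|I|+1$ consecutive groups. Let $h_I$ be the push-forward of $h$ under the map that sums the coordinates within each group. With $\mathrm{Cat}_r\le4^r$ the Catalan numbers, define

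$$Q_n(h)=\sum_I\mathrm{Cat}_{|I|}\,\beta^{|I|+1}\|h_I\|^2,\qquad\hat h(z)=\sum_gh(g)e^{-z(g_1+\dots+g_n)} .$$

For $0<\rho\le\frac12$, let $\Lambda_n(\rho)$ be the largest constant such that $Q_n(h)\ge\Lambda_n(\rho)|\hat h(z)|^2$ for all $h$ and all $z$ with $\operatorname{Re}z=\rho$. We establish three inequalities for it.

*First inequality.* Put $f=h_\emptyset$, so that $\hat h(z)=\sum_{t\ge0}f(t)e^{-zt}$ and $Q_n(h)\ge\beta\|f\|^2$. Since $1-e^{-2\rho}\ge\rho$, Cauchy–Schwarz gives

$$\Lambda_n(\rho)\ge\beta\rho. \tag{16}$$

*Second inequality.* The recurrence $\mathrm{Cat}_r=\sum_{i+i'=r-1}\mathrm{Cat}_i\mathrm{Cat}_{i'}$ gives the identity of Hermitian forms

$$Q_n(h)=\beta\|f\|^2+\sum_{a=1}^{n-1}(Q_a\otimes Q_{n-a})(h).$$

Tensor products preserve inequalities between positive semidefinite forms, and $h\mapsto\hat h(z)$ is the tensor product of the corresponding functionals. Hence

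$$\Lambda_n(\rho)\ge\sum_{a=1}^{n-1}\Lambda_a(\rho)\Lambda_{n-a}(\rho). \tag{17}$$

*Third inequality.* This is a form of the two-constants theorem of complex analysis. For $\rho<\rho'\le\frac12$,

$$\Lambda_n(\rho)\ge\frac{\beta\rho}4\left(\frac{\Lambda_n(\rho')}{\beta\rho}\right)^{\rho/\rho'}. \tag{18}$$

To prove it, put $\delta=\rho'-\rho$. For real $\tau$, write

$$e^{-\rho t}=e^{\delta\tau}e^{-\rho't}e^{-\delta|t-\tau|}+\chi(t).$$

Here $\chi(t)=0$ for $t\le\tau$, and $0\le\chi(t)\le e^{-\rho t}$ for $t>\tau$.

The factor $e^{-\delta|t-\tau|}$ is the average of $e^{i\theta(t-\tau)}$ over a Cauchy distributed $\theta$. So the first part contributes to $\hat h(z)$ at most $e^{\delta\tau}$ times the supremum of $|\hat h|$ on the line $\operatorname{Re}z=\rho'$. We bound the second part by Cauchy–Schwarz. If $Q_n(h)=1$ and $\operatorname{Re}z=\rho$, this gives

$$|\hat h(z)|\le e^{\delta\tau}\Lambda_n(\rho')^{-1/2}+e^{-\rho\tau}(\beta\rho)^{-1/2}.$$

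Choosing $\tau$ to make the two terms equal proves (18).

*Induction.* We now show that

$$\Lambda_n(\rho)\ge\frac{\beta\rho}4\Big(\frac n{n_0}\Big)^{\beta\rho n/192}\qquad\text{for }0<\rho\le\min\Big(\frac12,\frac{128}{\beta n}\Big). \tag{19}$$

For $n\le n_0$ this follows from (16). For $n>n_0$, put $\rho'=192/(\beta n)\le\frac12$. At least $n/4$ integers $a$ lie in $[n/3,2n/3]$. For each of them, the induction hypothesis applies at $\rho'$ to both $a$ and $n-a$. By (17),

$$\Lambda_n(\rho')\ge\frac n4\cdot\frac{(\beta\rho')^2}{16}\cdot\frac n{3n_0}=\beta\rho'\,\frac n{n_0}.$$

Substituting this into (18) gives (19).

*Conclusion.* Return to $n=k+1\ge n_0$, and take $\rho=128/(\beta n)$ and $L=\lceil1/\rho\rceil$. For each non-decreasing word $\mathbf j$ and each integer $0\le l<L$, let $h$ have mass $\phi(\mathbf j)/L$ at

$$(j_1+l,\ j_2-j_1,\ \dots,\ j_k-j_{k-1},\ N-j_k).$$

The group sums for a set of cuts $I$ determine $l$ and $(j_i)_{i\in I}$, and conversely. Thus $\|h_I\|^2=\|\phi_I\|^2/L$, and so $Q_n(h)\le\beta\rho\,\mathcal E(\phi)$.

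The coordinates sum to $N+l$ and $\sum\phi=1$, so $\hat h(\rho)\ge e^{-\rho N-1}$. Now (19) gives $\mathcal E(\phi)\ge\frac14(n/n_0)^{2/3}e^{-2\rho N-2}$. Since $\beta=\sigma^2/16$, this is the claim. ∎

We can now prove part (b). If $\varsigma/N\ge(\log d)/d$, then (14) gives $\|1\|_*^2\le d^{-1/2}$, and Lemma 2 finishes the proof.

Otherwise the hypothesis on $pN$ gives $p\le\log^2d$. Put $k=\lfloor d/p\rfloor$, so that $n=k+1\ge d/p\ge d/\log^2d$ and

$$\frac{4096N}{\sigma^2n}\le\frac{4096\,pN}{\sigma^2d}\le\frac18\log d .$$

For large $d$, the bound in Lemma 3 is therefore at least $d^{1/2}$. In other words, on functions supported on $\Omega_{1,k}$, the functional $\phi\mapsto\sum\phi$ has norm at most $d^{-1/4}$ with respect to $\sqrt{\mathcal E}$. Extend it with the same norm to all functions on $[N]^k$. This gives a function that equals $1$ on $\Omega_{1,k}$ and has $\|\cdot\|_*\le d^{-1/4}$.

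Choose $p$ disjoint blocks of $k$ consecutive positions in $[d]$. Let $\psi_b$ be this function applied to the letters of block $b$, and put

$$\psi=1-\prod_{b=1}^p(1-\psi_b).$$

A word with fewer than $p$ descents is non-decreasing on at least one block, so $\psi=1$ on $\Omega_{p,d}$. Expand the product, and use multiplicativity together with $\|1\|_*\le1$. For large $d$,

$$\|\psi\|_*\le(1+d^{-1/4})^p-1\le d^{-1/6}.$$

Lemma 2 now gives $\mathrm{Err}\ge1-d^{-1/3}$. ∎
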